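# The Price of Spontaneous Ordering for Multi-Robot Platoons on Self-Intersecting Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under the distributed guiding-vector-field (DGVF) algorithm of Hu, Zhang, Yao, Ding and Cao, $N$ robots form a platoon in the order of their initial virtual coordinates. This paper asks how close that order can come to the best one when each robot chooses its coordinate from its own label and position. The cost of an order is the $\ell^p$ norm, $1\le p<\infty$, of the distances from the robots to their slots in the platoon. We consider well-separated slots on an arc with a fixed number $m\ge1$ of transversal crossings. Without further information, the best worst-case ratio to the optimal cost has order $N^{1/p}$. With $B$ broadcast bits and a shared random seed, the best worst-case expected ratio has order $1+N^{1/(p+1)}2^{-B/m}$. The lower bound holds for every $B$, and the upper bound for $B\ge4\log_2\log_2N$. For quadratic cost, a bounded ratio therefore takes $\frac13\log_2N+O(1)$ bits per crossing. We also give a deterministic distributed procedure that attains a bounded ratio with one network sum and one selection per crossing. Initialized by this procedure, the disturbance-free DGVF is within a constant factor of the optimal centralized controller in linear-quadratic tracking cost.

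**Index Terms**—Multi-robot systems, guiding vector fields, platoons, assignment, coordination complexity.

## I. Introduction

Guiding vector fields steer robots along a prescribed path, and an additional virtual coordinate extends them to closed and self-intersecting paths [1]. Teams were first coordinated through this coordinate with prescribed offsets, and hence in a prescribed order [2]. Hu *et al.* [3] replaced the offsets by attraction to a virtual target and repulsion between virtual coordinates. The result is a *spontaneous-ordering* platoon, whose motivation is efficiency: robots should line up according to where they are. Recent work adds safe passage through a single intersection [4].

These works establish convergence, but do not measure the quality of the order that emerges. The repulsion in [3] keeps virtual coordinates from passing one another, so the final order is settled when they are initialized. In effect, each robot picks a scalar key and the dynamics sort the keys. On a straight road, the obvious key is the position along the road. Near a crossing, a robot cannot tell which branch is short of robots, and one wrong guess shifts every robot on the loop. It is natural to ask whether better keys avoid this, and how much the robots must be told if they do not.

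Among works on assignment, sorting is classically optimal on a line, and matching on a circle reduces to the choice of one integer [5]. Treleaven, Bialkowski and Frazzoli [6] extend this to road networks, with all positions known to a central planner. Distributed target assignment under limited communication range is studied in [7], [8], in models where robots are not confined to sorting one key. Our broadcast model is adapted from the *coordination complexity* of Cummings *et al.* [9]. Their upper bound for matchings grows with the number of types of goods, which here would be $N$. Their lower bound concerns maximum matchings in arbitrary bipartite graphs. To our knowledge, no earlier work determines the loss of sorted keys on a path with crossings, or its dependence on the broadcast length.

The contributions below concern a fixed $p\in[1,\infty)$, large $N$, and slots satisfying conditions C1 and C2 of Section II with $m\ge1$ crossings.

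1. Without a broadcast, every initialization loses a factor of order $N^{1/p}$ in the worst case, even if it is randomized and uses labels. Choosing the nearest slot attains this order.
2. With $B\ge4\log_2\log_2N$ bits and shared randomness, the optimal loss has order $1+N^{1/(p+1)}2^{-B/m}$. For $p=2$, a doubly logarithmic message lowers the loss from $N^{1/2}$ to below $N^{1/3}$. Every further $m$ bits halve it until it is bounded.
3. A deterministic distributed procedure achieves a bounded loss.

The exponent $1/(p+1)$ comes from two matching constructions. In the upper bound, the robots move the boundary between the two branches to a random place away from the crossing, where few of them are ambiguous. This adapts the idea of cutting a cycle at random [10]. In the lower bound, robots are placed in pairs so that no robot can tell from its own position whether its branch is overfull. The averaging step is Yao's principle [11].

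Section II describes the model, and Section III proves the tradeoff. Section IV gives the distributed procedure and the closed-loop consequence, and Section V concludes.

We write $\mathbb Z_1^N=\{1,\dots,N\}$ and $|\cdot|$ for the Euclidean norm. The relation $A\lesssim A'$ means $A\le CA'$ with $C$ depending only on the parameters $p,m,L$ below, and $\asymp$ means that this holds in both directions. The number $N$ is assumed large in terms of the same parameters.

## II. Preliminaries

### A. The DGVF and Its Slots

Let $f\in\mathcal C^2(\mathbb R,\mathbb R^n)$ have bounded first and second derivatives. Robot $i\in\mathbb Z_1^N$ has position $x_i$, virtual coordinate $\omega_i$ and path error $\Phi_i=x_i-f(\omega_i)$. We take the law of [3] with common gains $k,c>0$, no disturbance, and a known target coordinate $\omega^*(t)=t$:

$$
\begin{aligned}
\dot x_i&=f'(\omega_i)-k\Phi_i,\\
\dot\omega_i&=1+kf'(\omega_i)^{\mathsf T}\Phi_i-c(\omega_i-t)+\sum_{l\ne i}\alpha(|\omega_i-\omega_l|)\operatorname{sgn}(\omega_i-\omega_l).
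\end{aligned}\tag{1}
$$

Here $\alpha(s)=\max\{0,\frac1{s-r}-\frac1{R-r}\}$ for $s>r$, where $0<r<R$. Initially $|\omega_i-\omega_l|>r$ for all $i\ne l$. The sign $(-1)^n$ in [3] is absorbed by reversing the path parameter.

**Lemma 1.** *There are offsets $w_1<\dots<w_N$, depending only on $N,r,R,c$ and with consecutive gaps in $(r,R)$, with the following property. Put $\bar x_j(t)=f(t+w_j)$, and let $\pi(i)$ be the rank of $\omega_i(0)$. Then $x_i-\bar x_{\pi(i)}\to0$ exponentially. If $\omega_i(0)=w_{\pi(i)}$ for all $i$, then*

$$
Q:=\int_0^\infty\sum_i\Big(|x_i-\bar x_{\pi(i)}|^2+|\dot x_i-\dot{\bar x}_{\pi(i)}|^2\Big)dt\ \le\ C_f\sum_i|x_i(0)-f(w_{\pi(i)})|^2,\tag{2}
$$

*where $C_f$ depends only on $k$, $c$ and the derivative bounds of $f$.*

*Proof.* See Appendix A. ∎

We call $y_j=f(w_j)$ the $j$-th *slot*. The slots are known to all robots. From now on, $x_i$ denotes the initial position of robot $i$.

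### B. Self-Intersecting Paths

Let $G$ be the graph on $\mathbb Z_1^N$ with the edges $\{j,j+1\}$ and $m$ additional *chords* $\{a_q,b_q\}$, $a_q<b_q$, one for each crossing. Let $d$ be its graph distance. For a constant $L\ge1$, we require the following.

- **C1:** The numbers $1,N,a_1,b_1,\dots,a_m,b_m$ differ pairwise by at least $N/L$.
- **C2:** $d(j,l)/L\le|y_j-y_l|/r\le L\,d(j,l)$ for all $j,l$.

These conditions describe a long platoon on a generic arc.

**Lemma 2.** *Let $f'\ne0$ on a compact interval $I$, and let the only self-intersections of $f|_I$ be $m$ transversal double points. Fix $\beta>1$. Suppose that $R\le\beta r$, that $[w_1,w_N]\subset I$ contains all crossing parameters at distance at least $1/\beta$ from its ends, and that distinct slots are at least $r/\beta$ apart. Then C1 and C2 hold for large $N$, with $L$ depending only on $f|_I$ and $\beta$.*

*Proof.* See Appendix B. ∎

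The figure-eight of [3] is an example with $m=1$, provided that the slots are separated and the platoon covers both passes through the crossing without closing into a ring.

### C. Ordering Schemes

For a configuration $X=(x_1,\dots,x_N)$ of distinct points and a permutation $\pi$, set

$$
J(\pi)=\Big(\sum_i|x_i-y_{\pi(i)}|^p\Big)^{1/p},\qquad J^*=\min_\pi J(\pi).
$$

**Definition 1.** A *rule* $h$ consists of arbitrary functions $h_i:\mathbb R^n\to\mathbb R$. Robot $i$ takes the key $h_i(x_i)$, and $\pi_h(i)$ is the rank of this key, with ties broken by label. The cost of the rule is $J(\pi_h)$.

**Definition 2.** A *$B$-bit scheme* is a random list of at most $2^B$ rules, drawn independently of $X$ and known to all robots. A coordinator who sees $X$ broadcasts the index of the cheapest rule. The scheme has *ratio* $\rho$ if $\mathbb E\min_hJ(\pi_h)\le\rho J^*$ for every $X$. The infimum of such ratios is denoted by $\rho_p(B)$.

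The case $B=0$ covers every initialization of (1) in which a robot uses only its label, its position and random bits. For $B>0$, the broadcast may be any function of all positions. Definition 2 counts only the information on which keys depend, and does not charge for sorting them.

### D. Problem Formulation

**Problem 1.** Under C1 and C2, find the order of $\rho_p(B)$, and construct a distributed initialization whose ratio is bounded independently of $N$.

## III. Main Technical Results

Put $\Lambda=N^{1/(p+1)}$. We will establish three properties for $m\ge1$.

- **P1:** $\rho_p(0)\asymp N^{1/p}$.
- **P2:** $\rho_p(B)\gtrsim1+\Lambda2^{-B/m}$ for every $B\ge0$.
- **P3:** $\rho_p(B)\lesssim1+\Lambda2^{-B/m}$ for $B\ge4\log_2\log_2N$.

The proof has three steps. Step 1 bounds the cost of sorting by one imbalance per crossing. Step 2 proves the lower bounds, and Step 3 constructs the scheme. We rescale lengths so that C2 holds with $r=1$.

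### Step 1: The Cost of Sorting

Let $D=\lfloor N/(10L)\rfloor$, so that the numbers in C1 are at least $10D$ apart. For a key vector $\kappa\in(\mathbb Z_1^N)^N$, define the *imbalance* at crossing $q$ by

$$
S_q(\kappa)=\sum_i\psi_q(\kappa_i)-\sum_{j=1}^N\psi_q(j),\qquad
\psi_q(j)=\min\Big\{1,\max\Big\{0,2-\frac{|j-b_q|}D\Big\}\Big\}.
$$

The function $\psi_q$ equals $1$ within $D$ of $b_q$, and vanishes within $2D$ of every other chord end.

Given a permutation $\sigma$, put $\ell_i=d(\kappa_i,\sigma(i))$ and fix a shortest path from $\sigma(i)$ to $\kappa_i$. If $\ell_i\le D$, this path uses at most one chord, by C1. Call $i$ a *$q$-crosser* for $(\kappa,\sigma)$ if $\ell_i\le D$ and the path uses chord $q$. Its sign is $+1$ if the path runs from $a_q$ to $b_q$, and $-1$ otherwise. Let $n_q$ be the sum of these signs.

The difference $\psi_q(\kappa_i)-\psi_q(\sigma(i))$ equals the sign for a $q$-crosser. For every other robot, its absolute value is at most $\ell_i/D$. Summing and applying Hölder's inequality gives

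$$
|S_q(\kappa)-n_q|\le\|\ell\|_1/D\lesssim N^{-1/p}\|\ell\|_p.\tag{3}
$$

**Lemma 3.** *Let $\sigma$ be an optimal permutation and let $\pi$ sort $\kappa$. Then*

$$
J(\pi)\lesssim J^*+\|\ell\|_p+N^{1/p}\sum_q|S_q(\kappa)|.
$$

*Proof.* A robot that is not a crosser has $|\kappa_i-\sigma(i)|\le(N/D)\ell_i$. Pair off $q$-crossers of opposite signs, and exchange the values of $\sigma$ within each pair to get a permutation $\sigma'$. For a pair $i,i'$, the indices $\kappa_i$ and $\sigma'(i)=\sigma(i')$ lie within $\ell_i$ and $\ell_{i'}$ of the same chord end. Hence $|\kappa_i-\sigma'(i)|\le\ell_i+\ell_{i'}$.

There remain $t=\sum_q|n_q|$ unpaired crossers. Replacing their keys by $\sigma'(i)$ gives a vector $\kappa'$ with $\|\kappa'-\sigma'\|_p\lesssim\|\ell\|_p$. Write $\kappa'_{(j)}$ for its $j$-th smallest entry. Sorting two vectors does not increase their $\ell^p$ distance, so

$$
\big\|(\kappa'_{(j)}-j)_j\big\|_p\lesssim\|\ell\|_p.
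$$

Set $\kappa'_{(j)}=j$ for $j\notin\mathbb Z_1^N$. Since $\kappa$ and $\kappa'$ differ in at most $t$ entries, we have $\kappa'_{(j-t)}\le\kappa_{(j)}\le\kappa'_{(j+t)}$. It follows that $\|\kappa-\pi\|_p\lesssim tN^{1/p}+\|\ell\|_p$. Finally, C2 gives

$$
|x_i-y_{\pi(i)}|\le|x_i-y_{\sigma(i)}|+L\ell_i+L|\kappa_i-\pi(i)|,
$$

and (3) bounds $t$. ∎

Let $\nu_i$ be the smallest index of a slot nearest to $x_i$. The *nearest-slot rule* uses the keys $\nu$. For an optimal $\sigma$, put

$$
e_i=d(\nu_i,\sigma(i)),\qquad\Delta=\|e\|_p.
$$

Since $|y_{\nu_i}-y_{\sigma(i)}|\le2|x_i-y_{\sigma(i)}|$, we have $\Delta\lesssim J^*$. Also, either $\Delta=0$ or $\Delta\ge1$. Because the slots have diameter at most $LN$, every permutation satisfies

$$
J(\pi)\lesssim J^*+N^{1+1/p}.\tag{4}
$$

**Lemma 4.** *(a) We have $|S_q(\nu)|\lesssim\Delta^{p/(p+1)}$. Consequently, the nearest-slot rule has cost $\lesssim J^*+N^{1/p}\Delta^{p/(p+1)}\lesssim N^{1/p}J^*$.*

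*(b) There is a constant $C_0\ge1$ with the following property. Let $u$ be a positive integer with $C_0\Delta^{p/(p+1)}\le u\le D$, and let $z$ be an index with $[z-u,z+u]\subset[1,N]$. Then between $u$ and $8u$ robots satisfy $|\nu_i-z|\le2u$.*

*Proof.* (a) Suppose that $(\nu,\sigma)$ has $M$ $q$-crossers. Their slots $\sigma(i)$ are distinct, and $e_i\ge1+d(\sigma(i),\{a_q,b_q\})$. The $j$-th smallest of their values $e_i$ is therefore at least $j/4$, which gives $M^{p+1}\lesssim\Delta^p$. Moreover, $\Delta\le N^{1+1/p}$ implies $N^{-1/p}\Delta\le\Delta^{p/(p+1)}$. Now apply (3) and Lemma 3.

(b) Call $i$ exceptional if it is a crosser or if $e_i>u$. The number of such robots is $\lesssim\Delta^{p/(p+1)}+(\Delta/u)^p$, which is at most $u$ when $C_0$ is large. All other robots have $|\nu_i-\sigma(i)|\le u$. The count thus lies between $(2u+1)-u$ and $(6u+1)+u$. ∎

### Step 2: Lower Bounds

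Fix a vector $v$ with $|v|=1/(3L)$. The configurations in this step consist of distinct points of the form $y_j$ or $y_j+v$, so the robots are at least $1/(3L)$ apart.

**Lemma 5.** $\rho_p(0)\gtrsim N^{1/p}$.

*Proof.* Write $a=a_1$, $b=b_1$ and $g=a+5D$. Place each robot $j\notin\{a,b\}$ at $y_j$, and robot $a$ at $y_a+v$. Place robot $b$ at $y_b$ to obtain $X'$, or at $y_a$ to obtain $X''$. Both configurations have $J^*\lesssim1$.

Moving robot $a$ to the vacant slot gives a configuration with $J^*=0$. A random rule with finite ratio must sort both such configurations correctly, almost surely. In $X'$ and in $X''$, it therefore sorts the robots other than $a$ according to the slots they occupy.

The comparison between robots $a$ and $g$ has the same outcome in $X'$ and $X''$. If $a$ comes after $g$, then in $X'$ every robot $j$ with $a<j\le g$ gets rank $j-1$. If $a$ comes before $g$, then in $X''$ every robot $j$ with $g\le j<b$ gets rank $j+1$. In either case, at least $5D$ robots are displaced by at least $1/L$. The two expected costs therefore sum to $\gtrsim N^{1/p}$. ∎

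**Lemma 6.** *Property P2 holds.*

*Proof.* Put $U=\lfloor\Lambda\rfloor$ and $K=\lceil8\cdot2^{B/m}\rceil$. If $K>U/64$, the claim follows from $\rho_p(B)\ge1$. Assume that $K\le U/64$. Since $N$ is large, $2U\le D$.

*A random configuration.* For each $q$ and each $s$ with $U<s\le2U$, call robots $a_q+s$ and $b_q+s$ *twins*. Each twin may stand on the $a$-side, at slot $a_q+s$, or on the $b$-side, at slot $b_q+s$. The second twin is always shifted from the slot by $v$. Every robot $j$ that is not a twin stands at $y_j$. Independently for each $q$, make the following independent choices.

1. For each of the $U$ pairs, toss a fair coin to decide which twin stands on which side.
2. Arrange the pairs in a uniformly random sequence.
3. Draw $t_q$ uniformly from $\mathbb Z_1^K$. In each of the first $t_q$ pairs, move the $a$-side twin to the $b$-side.

The indices $a_q+2U,\dots,a_q+1,a_q,b_q,b_q+1,\dots,b_q+2U$ form a path in $G$. Matching the robots on this path to its vertices in order moves each robot by at most $t_q$ edges. Hence every outcome satisfies

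$$
J^*\lesssim KU^{1/p}.\tag{5}
$$

*What a cheap rule must do.* Fix a deterministic rule $h$, and write $\pi=\pi_h$ and $\ell_i=d(\nu_i,\pi(i))$. Then $\ell_i\le2L|x_i-y_{\pi(i)}|$. For a small constant $\varepsilon>0$, the inequality $J(\pi)\le\varepsilon N^{1/p}$ therefore implies

$$
\sum_i\ell_i\le\sum_i\ell_i^p<\min\{D,\ U^{p+1}/64\}.\tag{6}
$$

Call a robot *local* to $q$ if $\nu_i$ is within $D$ of $a_q$ or $b_q$. The set of local robots is the same in every outcome. Robot $g_q=a_q+5D$ never moves, so its key is fixed. Let $Z_q$ be the number of local robots ranked after $g_q$. A placement of a twin is *misdirected* if it is on the $a$-side and ranked after $g_q$, or on the $b$-side and ranked before $g_q$. Whether a placement is misdirected depends only on that twin and its position.

Assume (6). Then $|\pi(g_q)-g_q|<D$, and every local robot receives a slot within $2D$ of $a_q$ or $b_q$. It receives one near $b_q$ exactly when it is ranked after $g_q$. There are $2D+1+t_q$ local robots with $\nu_i$ near $b_q$, so the signed number of $q$-crossers for $(\nu,\pi)$ is

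$$
n_q=2D+1+t_q-Z_q.
$$

On the other hand, $S_q(\nu)=t_q$, and (3) and (6) give $|t_q-n_q|<1$. Thus $Z_q=2D+1$. Furthermore, a misdirected twin is a crosser with $\ell_i>U$. So (6) implies, for every $q$, the event

$$
\mathcal A_q:\quad Z_q=2D+1\ \text{ and fewer than }U/64\text{ twins at }q\text{ are misdirected}.
$$

These events are independent, since $\mathcal A_q$ depends only on the choices made at $q$.

*The probability of $\mathcal A_q$.* Call a pair *honest* if none of its four placements is misdirected.

Case 1: more than $U/8$ pairs are dishonest. After the coin tosses, each of them contains a misdirected twin with probability at least $1/2$, independently. By Chebyshev's inequality, at least $U/32$ pairs do so, except with probability $256/U\le4/K$. The subsequent moves affect at most $K\le U/64$ pairs. Hence $\Pr(\mathcal A_q)\le4/K$.

Case 2: at most $U/8$ pairs are dishonest. Follow $Z_q$ while the first $K$ pairs of the sequence are moved one at a time. An honest pair increases $Z_q$ by one, and any pair changes it by at most one. Given the past, the next pair is dishonest with probability at most $(U/8)/(U-K)\le1/4$.

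From any time onward, the increments therefore dominate those of a walk that steps up with probability $3/4$ and down otherwise. That walk stays strictly above its starting point forever with probability $1/2$. The expected number of visits of $Z_q$ to the value $2D+1$ is thus at most $2$. Since $t_q$ is uniform and independent of this process, $\Pr(\mathcal A_q)\le2/K$.

*Averaging.* A fixed rule has cost at most $\varepsilon N^{1/p}$ with probability at most $(4/K)^m$. For any list of $2^B$ rules, the probability that one of them does is at most $2^B(4/K)^m\le1/2$. Averaging over the list and using (5) gives

$$
\rho_p(B)\gtrsim\frac{N^{1/p}}{KU^{1/p}}\ge\frac\Lambda K.\qquad∎
$$

### Step 3: A Matching Scheme

We first construct one random rule that is cheap with a known probability. Put

$$
M(u,\lambda)=1+(\Lambda/\lambda)^m\min\big\{u/\Lambda,\ (\Lambda/u)^{1/p}\big\}^m.
$$

**Lemma 7.** *There is a constant $\lambda_0>1$ with the following property. For each $\lambda\ge\lambda_0$ and each integer $2\le u\le D/10$, there is a random rule $h(u,\lambda)$ such that, whenever*

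$$
\lambda\Delta\le u^{1+1/p}\le4\lambda\Delta,
$$

*its cost is $\lesssim\lambda J^*$ with probability $\gtrsim1/M(u,\lambda)$.*

*Proof.* Take $\lambda_0$ large enough that Lemma 4(b) applies to $u$. The rule modifies the keys $\nu$ in two stages, with independent choices at different crossings.

*Moving the boundary.* At crossing $q$, draw $U$ uniformly from $\{u,\dots,2u-1\}$, and define

$$
T(j)=b_q\ \text{ if }|j-a_q|\le U,\qquad T(j)=a_q\ \text{ if }U<j-b_q\le3U+1.
$$

All remaining indices are fixed by $T$. Each robot takes the provisional key $T(\nu_i)$.

Let $\chi=\psi_q\circ T$. Both intervals above contain $2U+1$ indices, so $\sum_j\chi(j)=\sum_j\psi_q(j)$. Therefore

$$
S_q(T\nu)=\sum_i\big[\chi(\nu_i)-\chi(\sigma(i))\big].
$$

The function $\chi$ takes equal values at the two ends of every chord, including chord $q$. It changes by at most $1/D$ along every other edge, except for the four edges that bound the two intervals. These four edges lie within $6u$ of $\{a_q,b_q\}$, and a given edge is one of them with probability at most $2/u$.

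At most $(\Delta/u)^p$ robots have $e_i>u$, and each contributes at most $1$ in absolute value. Among the other robots, only those with $\sigma(i)$ within $7u$ of $\{a_q,b_q\}$ can meet one of the four edges on their shortest path. There are at most $30u$ of these. Hölder's inequality and $\Delta\le u^{1+1/p}$ yield

$$
\mathbb E|S_q(T\nu)|\le\Big(\frac\Delta u\Big)^p+\frac{\|e\|_1}D+\frac2u(30u)^{1-1/p}\Delta\le C_1\Delta u^{-1/p}\tag{7}
$$

for a constant $C_1$. The right side is at most $C_1u/\lambda$.

Let $j_0$ be an integer nearest to $-S_q(T\nu)$. Since $|j_0|\le2|S_q(T\nu)|$, Markov's inequality gives $|j_0|\le4C_1u/\lambda$ with probability at least $1/2$. Also, $S_q(T\nu)-S_q(\nu)$ is an integer, so (3) gives

$$
|S_q(T\nu)+j_0|\lesssim N^{-1/p}\Delta.\tag{8}
$$

*Guessing the correction.* Put $K=1+8C_1u/\lambda$, which is at most $u$ if $\lambda_0\ge16C_1$. Draw a fair sign, and draw $\theta$ uniformly from $[0,K/u]$.

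- If the sign is positive, each robot with $\nu_i\in[a_q-7u,a_q-3u]$ independently changes its key to $b_q$ with probability $\theta$.
- If the sign is negative, each robot with $\nu_i\in[b_q-7u,b_q-3u]$ independently changes its key to $a_q$ with probability $\theta$.

The map $T$ fixes both intervals, so each change adds the chosen sign to $S_q$. By Lemma 4(b), the number $n_0$ of eligible robots lies in $[u,8u]$. For an integer $0\le j\le K/2$, the probability of exactly $j$ changes is

$$
\frac uK\int_0^{K/u}\binom{n_0}j\theta^j(1-\theta)^{n_0-j}\,d\theta=\frac{u\,\Pr(Y>j)}{K(n_0+1)}\ge\frac1{72K},
$$

where $Y$ is binomial with parameters $n_0+1$ and $K/u$. Here we used $\mathbb EY\ge K\ge1$ and the Paley–Zygmund bound $\Pr(Y>\mathbb EY/2)\ge1/8$. Thus each integer in $[-K/2,K/2]$ is added to $S_q$ with probability at least $1/(144K)$, independently of $U$.

Let $\tau=u^{1+1/p}N^{-1/p}=(u/\Lambda)^{1+1/p}$. Call crossing $q$ *successful* if the added integer is within $\tau$ of $j_0$. When $|j_0|\le K/2$, at least $\min\{\max(1,\tau),K/2\}$ integers in $[-K/2,K/2]$ qualify. The success probability is therefore $\gtrsim\min\{1,\max(1,\tau)/K\}$. Now $K\lesssim\max\{1,u/\lambda\}$ and

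$$
\frac u{\max(1,\tau)}=\Lambda\min\big\{u/\Lambda,\ (\Lambda/u)^{1/p}\big\}.
$$

By independence, all crossings succeed with probability $\gtrsim1/M(u,\lambda)$.

*The cost.* Only robots with $\nu_i$ within $7u$ of a chord end change their keys. There are $\lesssim u$ of them by Lemma 4(b), and each key moves by at most $8u$ in $G$. Hence the final keys $\kappa$ have $\|\ell\|_p\lesssim\Delta+u^{1+1/p}$. If all crossings succeed, (8) gives $N^{1/p}|S_q(\kappa)|\lesssim\Delta+u^{1+1/p}$. Lemma 3 then bounds the cost by a constant times $J^*+\lambda\Delta\lesssim\lambda J^*$. ∎

**Lemma 8.** *Property P3 holds.*

*Proof.* Fix $\lambda\ge\lambda_0$, and put $\lambda_j=2^j\lambda$. Start the list with the nearest-slot rule. For each $0\le j\le\log_2N$ and each power of two $2\le u\le D/10$, add

$$
\lceil C_2(j+1)M(u,\lambda_j)\rceil
$$

independent copies of $h(u,\lambda_j)$, where $C_2$ is a large constant.

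If $\Delta=0$, the nearest-slot rule has cost $\lesssim J^*$. Suppose that $\Delta\ge1$. We claim that, for every $j\ge0$, the list contains a rule of cost $\lesssim\lambda_jJ^*$ except with probability $4^{-j-1}$.

For $j>\log_2N$, this follows from Lemma 4(a). Otherwise, let $u$ be the least power of two with $u^{1+1/p}\ge\lambda_j\Delta$. Then $u\ge2$ and $u^{1+1/p}\le4\lambda_j\Delta$. If $u>D/10$, every rule qualifies by (4). If $u\le D/10$, the claim follows from Lemma 7 and the number of copies.

Since $\sum_j2^j4^{-j}$ converges, the expected cost of the cheapest rule is $\lesssim\lambda J^*$.

The sum of $\min\{u/\Lambda,(\Lambda/u)^{1/p}\}^m$ over powers of two is bounded, and so is $\sum_j(j+1)2^{-jm}$. The length of the list is thus at most

$$
C_3\big((\log_2N)^3+(\Lambda/\lambda)^m\big)
$$

for a constant $C_3$. Take $\lambda=\max\{\lambda_0,(2C_3)^{1/m}\Lambda2^{-B/m}\}$. Since $2^B\ge(\log_2N)^4$ and $N$ is large, the list has at most $2^B$ rules. ∎

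**Theorem 1.** *Fix $1\le p<\infty$, $m\ge1$ and $L\ge1$. For all sufficiently large $N$, all slots satisfying C1 and C2 have properties P1–P3. The lower bounds hold even for robots that start at least $r/(3L)$ apart. In particular, a ratio bounded independently of $N$ is attainable if and only if*

$$
B\ge\frac m{p+1}\log_2N-O(1).
$$

*Proof.* Lemmas 4(a) and 5 give P1, and Lemmas 6 and 8 give P2 and P3. The last assertion follows from P2 and P3. ∎

**Remark 1.** We do not determine the order of $\rho_p(B)$ for $1\le B<4\log_2\log_2N$. A single bit already changes the exponent. Let it choose between $\nu$ and $T\nu$, with $u=\lfloor N^{1/(p+2)}\rfloor$. Use $T\nu$ when $1\le\Delta\le(u/C_0)^{1+1/p}$, and $\nu$ otherwise. Lemmas 3 and 4 and inequality (7) give

$$
\rho_p(1)\lesssim u^{1+1/p}+(N/u)^{1/p}\asymp N^{\frac{p+1}{p(p+2)}},
$$

which is $N^{3/8}$ for $p=2$.

**Remark 2.** The loss is caused by the crossings. For $m=0$, Lemma 3 shows that the nearest-slot rule has a bounded ratio. The loss is also a worst-case effect. The hard configurations are nearly formed platoons that have been disturbed near their crossings, as might occur at a restart. If the robots are scattered so widely that $J^*\gtrsim rN^{1+1/p}$, all orders have comparable cost by (4).

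## IV. Distributed Ordering and Closed-Loop Cost

### A. One Sum and One Selection per Crossing

The coordinator of Definition 2 sees every position. If the robots can communicate over a connected network, neither a coordinator nor randomness is needed. They proceed as follows.

1. Each robot takes the key $\nu_i$.
2. The network computes the $m$ sums $S_q(\nu)$ and rounds each to a nearest integer $s_q$.
3. If $s_q>0$, the $s_q$ robots whose keys are closest to $b_q$ change their keys to $a_q$. If $s_q<0$, the $|s_q|$ robots whose keys are closest to $a_q$ change them to $b_q$. Ties are broken by label. Only keys within $D$ of the chord end are eligible, and all of them change if there are too few.
4. The keys are sorted, and the robot of rank $j$ starts (1) from the virtual coordinate $w_j$.

Since $D\psi_q$ is integer-valued, each sum can be computed along a spanning tree with messages of $O(\log N)$ bits. Each selection in step 3 compares one integer and one label per eligible robot.

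**Theorem 2.** *Under C1 and C2, for fixed $1\le p<\infty$, $m$, $L$ and all sufficiently large $N$, this procedure yields an order $\pi$ with $J(\pi)\lesssim J^*$ for every configuration.*

*Proof.* If $\Delta=0$, all imbalances vanish and Lemma 3 applies. Otherwise, Lemma 4(a) gives $|s_q|\le2|S_q(\nu)|\lesssim\Delta^{p/(p+1)}$. We can therefore choose an integer $u\asymp\Delta^{p/(p+1)}$ that is at least $C_0\Delta^{p/(p+1)}$ and at least every $|s_q|$.

If $2u>D$, then $\Delta\gtrsim N^{1+1/p}$, and (4) proves the claim. If $2u\le D$, Lemma 4(b) shows that step 3 finds enough robots within $2u$ of each chord end. At most $mu$ keys move, each by at most $2u+1$ in $G$. The new keys $\kappa$ thus have $\|\ell\|_p\lesssim\Delta+u^{1+1/p}\lesssim\Delta$.

Their imbalances are $S_q(\kappa)=S_q(\nu)-s_q$. Let $n_q$ be the signed number of $q$-crossers for $(\nu,\sigma)$. Since $n_q$ is an integer and $s_q$ is a nearest integer to $S_q(\nu)$, inequality (3) gives

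$$
|S_q(\kappa)|\le|S_q(\nu)-n_q|\lesssim N^{-1/p}\Delta.
$$

Lemma 3 now yields $J(\pi)\lesssim J^*$. ∎

### B. Comparison with Centralized Control

Let $Q^*$ be the minimum of the cost $Q$ in (2) over all permutations and all controls of the single-integrator robots. Take $p=2$.

**Corollary 1.** *Assume C1 and C2 with $m\ge1$ and $N$ large.*

*(a) If the initial virtual coordinates of (1) are the keys of a $B$-bit scheme, the worst-case value of $\mathbb E\sqrt{Q/Q^*}$ is $\gtrsim1+N^{1/3}2^{-B/m}$. For $B=0$, it is $\gtrsim N^{1/2}$.*

*(b) If (1) is initialized by the procedure of Section IV-A, then $Q\le CQ^*$ for every configuration. The constant $C$ depends only on $m$, $L$, the gains and the derivative bounds of $f$.*

*Proof.* Any error trajectory $\zeta$ with $\zeta,\dot\zeta\in L^2$ satisfies

$$
|\zeta(0)|^2=-2\int_0^\infty\zeta^{\mathsf T}\dot\zeta\,dt\le\int_0^\infty\big(|\zeta|^2+|\dot\zeta|^2\big)dt,
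$$

with equality when $\dot\zeta=-\zeta$. Hence $Q\ge J(\pi)^2$ and $Q^*=(J^*)^2$. Part (a) follows from Theorem 1. Part (b) follows from Theorem 2 and (2). ∎

## V. Conclusion

One virtual coordinate per robot suffices to form a platoon on a self-intersecting path, but choosing a good order requires information about each crossing. For well-separated slots on an arc with transversal crossings, we have determined the order of the worst-case loss without a broadcast, and with any broadcast of at least $4\log_2\log_2N$ bits and shared randomness. One sum and one selection per crossing reduce the loss to a constant. The tradeoff for shorter nonempty broadcasts remains open, as does the case of tangential self-contact. Physical collision avoidance during the transient is a separate question and is not addressed here.

## Appendix A: Proof of Lemma 1

We use the Lyapunov function of [3], together with its convexity. On the convex set where $z_{j+1}-z_j>r$ for all $j$, let

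$$
W(z)=\frac c2\sum_jz_j^2+\sum_{j<l}\int_{z_l-z_j}^\infty\alpha(s)\,ds.
$$

This function is $\mathcal C^1$ and $c$-strongly convex, and it tends to infinity at the boundary. It therefore has a unique minimizer $w$. Suppose that $w_{j+1}-w_j\ge R$. Summing the equations $\nabla W(w)=0$ on either side of this gap shows that $w_1,\dots,w_j$ and $w_{j+1},\dots,w_N$ both have mean zero, which is impossible. So all gaps lie in $(r,R)$.

Relabel the robots so that $\pi$ is the identity, and put $z_i=\omega_i-t$. Then (1) becomes

$$
\dot z_i=kf'(\omega_i)^{\mathsf T}\Phi_i-\partial_iW(z),\qquad\dot\Phi_i=-k\Phi_i-f'(\omega_i)\dot z_i.
$$

The function $V=\frac k2|\Phi|^2+W(z)-W(w)$ satisfies

$$
\dot V=-k^2|\Phi|^2-|\dot z|^2.
$$

The solution thus exists for all time and keeps its order. Strong convexity gives

$$
\frac c2|z-w|^2\le W(z)-W(w)\le\frac{|\nabla W(z)|^2}{2c},
$$

and $|\nabla W(z)|\le|\dot z|+k\sup|f'|\,|\Phi|$. Hence $\dot V\le-\gamma V$ for some $\gamma>0$ that depends only on $k$, $c$ and $\sup|f'|$.

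By the derivative bounds on $f$, the integrand of (2) is at most a constant times $|\Phi|^2+|z-w|^2$, and hence at most a constant times $V$. This proves exponential convergence. If $z(0)=w$, then $V(0)=\frac k2\sum_i|x_i(0)-f(w_i)|^2$, which gives (2). ∎

## Appendix B: Proof of Lemma 2

Constants in this proof depend on $f|_I$ and $\beta$. Let $d_I$ be the length metric on $I$ after the two parameters of each crossing are identified. We first show that

$$
d_I(\omega,\omega')\le C|f(\omega)-f(\omega')|.
$$

If this fails, compactness gives a convergent sequence of pairs along which $|f(\omega)-f(\omega')|/d_I(\omega,\omega')\to0$. The two limits have the same image. They cannot be equal, because $f'\ne0$. They cannot be the two parameters of a crossing, because the tangents there are linearly independent. This is a contradiction.

Choose $a_q,b_q$ so that $w_{a_q},w_{b_q}$ are nearest to the parameters of crossing $q$. The gaps lie in $(r,\beta r)$ and $(N-1)r\le|I|$, which gives C1 for large $N$. The two ends of any edge of $G$ have slots within $2\beta r\max_I|f'|$ of each other, which gives the upper bound in C2.

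For $j\ne l$, round a shortest $d_I$-route to the slots. This gives

$$
d(j,l)\le d_I(w_j,w_l)/r+C'\le(C+C'\beta)\,|y_j-y_l|/r,
$$

where the last step uses $|y_j-y_l|\ge r/\beta$. This is the lower bound in C2. ∎
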